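# Two Domination Directions Suffice for the Coderivative Multiplier Rule with Variable Ordering Structures, but Three Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract** Bao (2014) proved a coderivative multiplier rule for nondominated solutions when the graph of the variable ordering structure is asymptotically closed. For convex cones, this property is usually secured by one direction common to all of them. We determine how many directions can be allowed instead. Under the other hypotheses of Bao's theorem, the rule holds in Asplund spaces if two suitable recession directions serve all domination sets near the reference value. With three directions it fails. Our counterexample lies in $\mathbb R^5$: the ordering takes seven values, all solid convex polyhedral cones, the cost is the identity, and the constraint set is a finite union of polyhedral cones. The seven cones are not pointed. For convex cones and smooth costs in finite dimensions, any finite number of directions suffices if Clarke's normal cone is used for the constraint.

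**Keywords** Variational analysis · Extremal principle · Variable ordering structures · Nondominated solutions · Asymptotic closedness · Counterexample

**Mathematics Subject Classification (2010)** 49J52 · 49J53 · 90C29 · 90C30

## 1 Introduction

The extremal principle yields multipliers as soon as two sets can be pulled apart by small translations. In vector optimization, the ordering cone supplies the translation. When the cone varies from point to point, no single translation may be available. This paper examines whether the multipliers survive.

Consider the problem

$$\text{nondominate } F(x)\quad\text{subject to } x\in\Omega\quad\text{with respect to }\mathbf D,\tag{P}$$

where $X,Z$ are Asplund spaces, $F:X\rightrightarrows Z$, $\Omega\subset X$, and $\mathbf D:Z\rightrightarrows Z$ satisfies $0\in\mathbf D(z)$ for all $z$. Put $\mathbf P(z):=z+\mathbf D(z)$. The following solution concept goes back to Yu [13].

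**Definition 1** (Nondominated solutions) A pair $(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar x\in\Omega$ is a *nondominated solution* of (P) if no $z\in F(\Omega)\setminus\{\bar z\}$ satisfies $\bar z\in\mathbf P(z)$.

Bao [1, Theorem 1] works under the hypotheses below, whose terms are recalled in Section 2.

- **(H1)** $\operatorname{gph}\mathbf D$ is closed, and $\operatorname{gph}F$ and $\Omega$ are locally closed around $(\bar x,\bar z)$ and $\bar x$.
- **(H2)** $\mathbf D$ is SNC at $(\bar z,0)$, and either $\Omega$ is SNC at $\bar x$ or $F$ is PSNC at $(\bar x,\bar z)$.
- **(H3)** $D_M^*F(\bar x,\bar z)(0)\cap(-N(\bar x;\Omega))=\{0\}$.
- **(H4)** $0\in D_N^*\mathbf P(\bar z,\bar z)(z^*)$ implies $z^*=0$.

He also assumes that $\operatorname{gph}\mathbf D$ is *asymptotically closed* at $(\bar z,0)$. For a closed set $\Xi$ and a point $a\in\Xi$, this means that $\Xi+c_k\subset\Xi\setminus\{a\}$ for some sequence $c_k\to0$. His conclusion is that a nondominated solution admits $z^*,w^*\in Z^*$ with

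$$0\ne w^*\in D_N^*\mathbf P(\bar z,\bar z)(z^*),\qquad 0\in D_N^*F(\bar x,\bar z)(w^*)+N(\bar x;\Omega).\tag{R}$$

Some assumption of this kind is needed, since every feasible pair is nondominated when $\mathbf D\equiv\{0\}$. However, [1] ends by observing that (R) holds in an example without asymptotic closedness, and asks whether a system of multifunctions can produce a necessary condition. The related literature is as follows.

- Bao and Mordukhovich [3], and Durea, Strugariu and Tammer [7], treat convex cones with a common direction. A common direction is still used in the recent work [6] on approximate solutions.
- Eichfelder and Ha [8] apply scalarization to Bishop–Phelps cones. Bao, Huerga, Jiménez and Novo [2] obtain necessary conditions that also allow the domination sets to have trivial intersection.
- Cuong, Kruger and Thao [5] derive multiplier rules from approximate stationarity of families of sets. For (P), that property still has to be deduced from nondomination.

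To our knowledge, these works do not decide whether (R) holds when several directions are needed to serve all the domination sets. We formalize this situation as follows.

**Definition 2** (Condition with $m$ directions) The structure $\mathbf D$ satisfies $(\mathrm C_m)$ at $\bar z$ if there are closed sets $Z_1,\dots,Z_m$, each containing $\bar z$ and together covering a neighborhood of $\bar z$, and vectors $e_1,\dots,e_m$ such that

$$\mathbf D(z)+\mathbb R_+e_i\subset\mathbf D(z)\ \text{ for } z\in Z_i,\qquad -\lambda e_i\notin\mathbf D(\bar z)\ \text{ for }\lambda>0.$$

Suppose that $\mathbf D$ has closed graph and its values are convex cones. Then $(\mathrm C_m)$ says that every $\mathbf D(z)$ with $z$ near $\bar z$ contains one of $m$ fixed vectors lying outside $-\mathbf D(\bar z)$. Thus $(\mathrm C_1)$ is the local form of the common direction assumption used in [1, Remark 1(c)]. For any closed-graph structure, $(\mathrm C_m)$ splits the graph near $(\bar z,0)$ into $m$ asymptotically closed pieces $\operatorname{gph}\mathbf D\cap(Z_i\times Z)$.

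We show that the exact limit is $m=2$. Under (H1)–(H4), condition $(\mathrm C_2)$ implies (R), with no convexity or continuity of $\mathbf D$ (Theorem 1). Our main result is that $(\mathrm C_3)$ does not, even for solid convex polyhedral cones in $\mathbb R^5$ (Theorem 2). These cones are not pointed, which is permitted in [1]. In that example a multiplier does exist for Clarke's normal cone (Theorem 3), so it is the limiting normal cone that is too small.

The guiding idea comes from Strother [12]: continuous compact-valued multifunctions have fixed points on an interval, but need not have them on a two-dimensional cell. Two directions span a segment, and three span a triangle. Playing openness against nondomination, as in Section 3, follows [7]. Bressan [4] gave an earlier example of transversal sets meeting at a single point. It concerns Clarke and Boltyanskii cones rather than (R).

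Section 2 collects the tools. Section 3 treats two directions, and Section 4 treats three or more. Throughout, $\mathbb B$ is the open unit ball, products of $X$ and $Z$ carry the maximum norm, and $K^+$ is the positive dual of a cone $K$.

## 2 Tools of Variational Analysis

We follow [10]. The *Fréchet normal cone* $\widehat N(x;\Omega)$ consists of all $x^*$ with

$$\limsup_{\Omega\ni u\to x}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le0.$$

The *limiting normal cone* $N(\bar x;\Omega)$ consists of the weak* limits of sequences $x_k^*\in\widehat N(x_k;\Omega)$ with $\Omega\ni x_k\to\bar x$. The *normal coderivative* is

$$D_N^*F(\bar x,\bar z)(w^*):=\{x^*\mid (x^*,-w^*)\in N((\bar x,\bar z);\operatorname{gph}F)\}.$$

The *mixed coderivative* $D_M^*F$ requires in addition that the $Z^*$-components of the Fréchet normals converge in norm.

A set is *SNC* at a point if every weak* null sequence of Fréchet normals, taken at points of the set tending to that point, is norm null. A mapping is SNC if its graph is. It is *PSNC* if the same implication holds for those sequences of normals to the graph whose $Z^*$-components are norm null. The graphs of $\mathbf P$ and $\mathbf D$ are linearly isomorphic. Hence $\mathbf P$ is SNC at $(\bar z,\bar z)$ exactly when $\mathbf D$ is SNC at $(\bar z,0)$, and

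$$D_N^*\mathbf P(\bar z,\bar z)(z^*)=z^*+D_N^*\mathbf D(\bar z,0)(z^*).\tag{1}$$

In finite dimensions, the *Clarke normal cone* $N_C(\bar x;\Omega)$ is the closed convex hull of $N(\bar x;\Omega)$. Its polar is the Clarke tangent cone $T_C(\bar x;\Omega)$. Every $h$ in this tangent cone satisfies $\operatorname{dist}(\bar x+\tau h;\Omega)=o(\tau)$ as $\tau\downarrow0$; see [11, Chapter 6].

We use the following weakening of local extremality.

**Definition 3** (Approximate stationarity) Closed sets $\Omega_1,\Omega_2$ are *approximately stationary* at $\bar\omega\in\Omega_1\cap\Omega_2$ if for every $\varepsilon>0$ there are $\rho\in(0,\varepsilon)$ and $\omega_1,\omega_2\in\bar\omega+\varepsilon\mathbb B$ such that

$$\operatorname{dist}(\omega_i;\Omega_i)<\varepsilon\rho\ \ (i=1,2),\qquad(\Omega_1-\omega_1)\cap(\Omega_2-\omega_2)\cap\rho\mathbb B=\emptyset.$$

Kruger's *extended extremal principle* [9] applies to such sets in an Asplund space; we take the formulation in [5, Theorem 1.1], with one-member families. It gives, for every $\varepsilon>0$, points $a_i\in\Omega_i\cap(\bar\omega+\varepsilon\mathbb B)$ and normals $a_i^*\in\widehat N(a_i;\Omega_i)$ with

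$$\|a_1^*+a_2^*\|<\varepsilon,\qquad\|a_1^*\|+\|a_2^*\|=1.\tag{2}$$

## 3 Stationary Systems and the Rule with Two Directions

After a translation we may assume that $(\bar x,\bar z)=(0,0)$. We may also assume that $\Omega$ and $\operatorname{gph}F$ are closed, since intersecting them with small closed balls preserves nondomination and all local constructions. We use the system from [1]:

$$\Omega_1:=\operatorname{gph}F\times\{0\},\qquad\Omega_2:=\Omega\times\operatorname{gph}\mathbf P.\tag{3}$$

The first proposition is the dual half of Bao's argument, adapted to stationarity.

**Proposition 1** (From stationarity to multipliers) *If (H1)–(H4) hold and the system (3) is approximately stationary at the origin, then (R) holds.*

*Proof* Apply (2) with $\varepsilon=1/k$. We obtain Fréchet normals

$$(x_{1k}^*,-w_{1k}^*,\zeta_k^*)\ \text{ to }\Omega_1,\qquad(x_{2k}^*,w_{2k}^*,-z_k^*)\ \text{ to }\Omega_2,$$

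at points tending to the origin. Their norms add up to one, and their sum is norm null. Since the spaces are Asplund, we can pass to weak* convergent subsequences:

$$x_{1k}^*\to x^*,\qquad x_{2k}^*\to-x^*,\qquad w_{1k}^*,w_{2k}^*\to w^*,\qquad z_k^*\to z^*.$$

Then $x^*\in D_N^*F(0,0)(w^*)$, $-x^*\in N(0;\Omega)$ and $w^*\in D_N^*\mathbf P(0,0)(z^*)$.

Suppose that $w^*=0$. By (H4), $z^*=0$. The SNC property of $\mathbf P$ makes $w_{2k}^*$ and $z_k^*$ norm null, and so $w_{1k}^*$ and $\zeta_k^*$ are norm null too. Hence $x^*\in D_M^*F(0,0)(0)$, and (H3) gives $x^*=0$. By (H2), one of $x_{1k}^*,x_{2k}^*$ is norm null, and therefore both are. This contradicts the normalization. □

If (3) is not approximately stationary at the origin, then there is $\varepsilon\in(0,1)$ such that

$$(\Omega_1-\omega_1)\cap(\Omega_2-\omega_2)\cap\rho\mathbb B\ne\emptyset
\quad\text{whenever }\ 0<\rho<\varepsilon,\ \ \|\omega_i\|<\varepsilon,\ \ \operatorname{dist}(\omega_i;\Omega_i)<\varepsilon\rho.\tag{4}$$

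This has a standard consequence for the sets

$$S(y):=\{(x,z)\in\operatorname{gph}F\mid x\in\Omega,\ y\in\mathbf P(z)\}.$$

**Lemma 1** (Lipschitzian solvability) *If (4) holds, there are $\kappa,\delta>0$ with the following property. Whenever $(x,z)\in S(y)$ and $\|(x,z)\|,\|y\|,\|y'\|<\delta$, some $(x',z')\in S(y')$ satisfies $\|(x',z')-(x,z)\|\le\kappa\|y'-y\|$.*

*Proof* Take $\kappa=2/\varepsilon$ and $\delta=\varepsilon^2/4$. For $y'\ne y$, apply (4) with $\omega_1=(x,z,0)$, $\omega_2=(x,z,y')$ and $\rho=\kappa\|y'-y\|$. A point of the intersection has the form $(h_1,h_2,0)$, and then $(x+h_1,z+h_2)\in S(y')$. □

We also note that $(\mathrm C_m)$ implies

$$-\sum_i\lambda_ie_i\notin\mathbf D(0)\quad\text{if all }\lambda_i\ge0\text{ and some }\lambda_j>0.\tag{5}$$

Otherwise, adding $\sum_{i\neq j}\lambda_ie_i$ would give $-\lambda_je_j\in\mathbf D(0)$.

**Proposition 2** (Stationary systems for nondominated solutions) *Let $(0,0)$ be a nondominated solution of (P), and assume (H1) and $(\mathrm C_2)$. Then (3) is approximately stationary at the origin.*

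*Proof* Suppose not, and take $\kappa,\delta$ from Lemma 1. For $\tau>0$ and $s\in[0,1]$ put

$$p(s):=\tau\big((1-s)e_1+se_2\big),\qquad\ell:=\kappa\tau\|e_2-e_1\|,\qquad r(s):=\kappa\tau\|e_1\|+\ell s.$$

Fix $\tau$ so small that $\|p(s)\|<\delta$ for all $s$, $r(1)<\delta$, and $Z_1\cup Z_2$ contains the closed ball of radius $r(1)$.

Let $(x,z)\in S(-p(s))$, so that $-p(s)-z\in\mathbf D(z)$. If $\mathbf D(z)+p(s)\subset\mathbf D(z)$, then $0\in\mathbf P(z)$, and nondomination forces $z=0$. This gives $-p(s)\in\mathbf D(0)$, contrary to (5). Hence that inclusion fails, and therefore

$$z\notin Z_1\cap Z_2,\qquad z\notin Z_1\ \text{ if } s=0,\qquad z\notin Z_2\ \text{ if } s=1.\tag{6}$$

Consider the closed set

$$\Sigma:=\{(s,x,z)\mid 0\le s\le1,\ (x,z)\in S(-p(s)),\ z\in Z_2,\ \|(x,z)\|\le r(s)\}.$$

Since $(0,0)\in S(0)$, Lemma 1 and (6) show that $\Sigma$ contains a point with $s=0$. Ekeland's variational principle, applied to the function $-s$, gives $(s,x,z)\in\Sigma$ such that

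$$s'-s\le\frac{|s'-s|+\|(x',z')-(x,z)\|}{2(1+\ell)}\quad\text{for all }(s',x',z')\in\Sigma.\tag{7}$$

By (6), $s<1$ and $z\notin Z_1$. For $s'$ slightly larger than $s$, Lemma 1 provides $(x',z')\in S(-p(s'))$ within distance $\ell(s'-s)$ of $(x,z)$. Since $Z_1$ is closed, $z'\notin Z_1$, and so $z'\in Z_2$. Thus $(s',x',z')\in\Sigma$, and (7) yields the contradiction $s'-s\le(s'-s)/2$. □

**Theorem 1** (Multiplier rule with two directions) *Let $(\bar x,\bar z)$ be a nondominated solution of (P) in Asplund spaces. If (H1)–(H4) and $(\mathrm C_2)$ hold, then (R) holds.*

*Proof* Combine Propositions 1 and 2. □

Theorem 1 complements Bao's theorem, which also allows translations in the variable $z$. The next structure is covered by Theorem 1 only.

*Example 1* In $\mathbb R^2$ let $e_1=(1,1)$, $e_2=(-1,1)$, $Z_1=\{z_1\ge0\}$ and $Z_2=\{z_1\le0\}$. Let $\mathbf D(z)$ be the convex cone generated by those $e_i$ with $z\in Z_i$. Then $(\mathrm C_2)$ holds at the origin.

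If $u^*\in D_N^*\mathbf D(0,0)(z^*)$, then either $u^*=0$, or $u_2^*=0$ and $z_2^*\ge|z_1^*|$. By (1), this gives (H4).

A translation $(b,c)$ that maps the graph into itself must satisfy $\mathbf D(z)\subset\mathbf D(z+b)$ for all $z$. Hence $b_1=0$, and then $c\in\bigcap_z\mathbf D(z)=\{0\}$. Such a translation maps the graph onto itself, so the graph is not asymptotically closed.

## 4 A Convex Polyhedral Counterexample with Three Directions

Let $\Lambda:=\{\xi\in\mathbb R^3\mid\xi_1+\xi_2+\xi_3=0\}$. We identify $\mathbb R^5$ with the Euclidean space $Z:=\Lambda\times\mathbb R^3$ and write $z=(\xi,y)$. With $u_1,u_2,u_3$ the standard basis of $\mathbb R^3$, put

$$G_i:=\{u_i\}\cup\{5u_i+u_j\mid j\ne i\},$$

and let $K_i\subset\mathbb R^3_+$ be the solid convex cone generated by $G_i$. Define

$$\mathbf D(\xi,y):=\Lambda\times\sum_{i:\ \xi_i\ge0}K_i.\tag{8}$$

At least one $\xi_i$ is nonnegative. So $\mathbf D$ takes seven values, each a solid convex polyhedral cone that is not a subspace. Its graph is a finite union of polyhedral cones, and $\mathbf D(0)=\Lambda\times\mathbb R_+^3$. Condition $(\mathrm C_3)$ holds at the origin with $Z_i=\{\xi_i\ge0\}$ and $e_i=(0,u_i)$.

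We have $0\in\mathbf P(z)$ exactly when $-z$ belongs to the closed cone

$$L:=\Big\{(\xi,y)\ \Big|\ y\in\sum_{i:\ \xi_i\le0}K_i\Big\}.$$

The construction rests on a dimension count. All candidate multipliers lie in finitely many three-dimensional subspaces. We shall build a set that meets $L$ only at the origin and whose normals lie in finitely many planes. In $\mathbb R^5$, a small perturbation then makes the two families meet only at zero.

**Lemma 2** (The multipliers lie in a thin set) *The structure (8) satisfies (H4) at the origin. There is a finite union $V$ of subspaces of dimension at most three that contains $\{0\}\times\mathbb R^3$ and all the sets $D_N^*\mathbf P(0,0)(z^*)$.*

*Proof* For a linearly independent set $J\subset G_1\cup G_2\cup G_3$, possibly empty, put

$$\Lambda_J:=\{\eta\in\Lambda\mid\eta_i=0\text{ whenever }J\cap G_i\ne\emptyset\},\qquad V_J:=(\Lambda_J\times\operatorname{span}J)^\perp.$$

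The sets $G_i$ are disjoint, so $\dim\Lambda_J\ge2-|J|$ and $\dim V_J\le3$. Let $V:=\bigcup_JV_J$, and note that $V_\emptyset=\{0\}\times\mathbb R^3$.

Take $(z,d)\in\operatorname{gph}\mathbf D$ with $z=(\xi,y)$ and $d=(\xi',y')$. By Carathéodory's theorem, $y'$ is a strictly positive combination of a linearly independent set $J\subset\bigcup_{\xi_i\ge0}G_i$. The point $(z,d)$ therefore stays in the graph under all small displacements from the subspace

$$(\Lambda_J\times\mathbb R^3)\times(\Lambda\times\operatorname{span}J).$$

Every Fréchet normal at $(z,d)$ annihilates this subspace. There are finitely many sets $J$, so each limiting normal $(v^*,-z^*)$ at the origin annihilates one of these subspaces too.

Consequently $w^*=v^*+z^*$ belongs to $V_J$ for some $J$. Moreover, $v^*\in\Lambda\times\{0\}$ and $z^*\in\{0\}\times\mathbb R^3$, so $w^*=0$ implies $z^*=0$. Both claims now follow from (1). □

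The next lemma produces sets with few normals. A polyhedral wedge has its largest normal cone along its edge. We take finitely many wedges and bury every edge in the interiors of the others.

**Lemma 3** (Hiding the edges) *Let $L\subset\mathbb R^n$ be a closed cone, and let $\mathcal E$ be a nonempty finite family of subspaces of dimension $r\ge1$. Assume that*

*(a) $E\cap L=\{0\}$ for every $E\in\mathcal E$;*

*(b) each nonzero $x\in\bigcup\mathcal E$ lies outside $L+E$ for some $E\in\mathcal E$.*

*Then there is a finite union $A$ of solid convex polyhedral cones such that $A\cap L=\{0\}$ and $N(0;A)$ lies in a finite union of subspaces of dimension at most $n-r-1$.*

*Proof* By (a), each cone $L+E$ is closed. For a unit vector $x\in\bigcup\mathcal E$, choose $E_x\in\mathcal E$ by (b), and a closed cube $B_x$ centered at $x$ and disjoint from $L+E_x$. The convex polyhedral cone

$$Q_x:=E_x+\mathbb R_+B_x$$

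contains $x$ in its interior.

Suppose that $e+\lambda b\in L$ with $e\in E_x$, $b\in B_x$ and $\lambda\ge0$. If $\lambda>0$, then $b\in L+E_x$, which is excluded. So $\lambda=0$, and $e=0$ by (a). Thus $Q_x\cap L=\{0\}$.

By compactness, the interiors of finitely many cones $Q_x$ cover the unit vectors of $\bigcup\mathcal E$. Let $A$ be the union of these cones. Then $A\cap L=\{0\}$. For $a\in A$ there are three cases.

- If $0\ne a\in\bigcup\mathcal E$, then $a$ is interior to $A$, and $\widehat N(a;A)=\{0\}$.
- If $a\notin\bigcup\mathcal E$, then $a$ lies in the relative interior of a face of one of the chosen cones $Q_x$. This face contains $E_x$ and $a$, so its dimension is at least $r+1$. The cone $\widehat N(a;A)$ is orthogonal to it.
- If $a=0$, then $\widehat N(0;A)$ is orthogonal to every member of $\mathcal E$, because $A$ contains them all. By (b) there are at least two distinct members, so their sum has dimension at least $r+1$.

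All Fréchet normals thus lie in one finite union of subspaces of dimension at most $n-r-1$. This union is closed, so it contains $N(0;A)$. □

It remains to find such a family for our cone $L$. Write $t:=y_1+y_2+y_3$. For each permutation $(i,j,k)$ of $(1,2,3)$ define

$$a_{ijk}(y):=4y_i-y_j-2y_k,\qquad E_{ijk}:=\{(\xi,y)\in Z\mid\xi_i=\xi_j=t,\ a_{ijk}(y)=0\},$$

and let $E_0:=\{(0,y)\mid t=0\}$. In each of these subspaces $y$ ranges over a plane and determines $\xi$, so each has dimension two.

**Lemma 4** (Seven planes) *The family consisting of $E_0$ and the six planes $E_{ijk}$ satisfies (a) and (b) for the cone $L$ associated with (8).*

*Proof* Let $(\xi,y)\in L$ with $y\ne0$. Then $t>0$. If also $\xi_i=t$, then $y\in K_j+K_k$. The values of $a_{ijk}$ are $-1,-1,-7$ on $G_j$ and $-2,-6,-11$ on $G_k$. Hence

$$(\xi,y)\in L,\quad y\ne0,\quad\xi_i=t\quad\Longrightarrow\quad a_{ijk}(y)<0.\tag{9}$$

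It follows that a point of $L$ in any of the seven planes has $y=0$, and then $\xi=0$. This proves (a).

The functionals $\xi_i-t$ and $a_{ijk}$ vanish on $E_{ijk}$, and $t$ vanishes on $E_0$. Using (9), we obtain

$$\begin{aligned}(\xi,y)\in L+E_{ijk},\ \ \xi_i=t&\quad\Longrightarrow\quad a_{ijk}(y)\le0,\\ (\xi,y)\in L+E_0&\quad\Longrightarrow\quad t\ge0.\end{aligned}\tag{10}$$

To prove (b), suppose that $x=(\xi,y)$ lies in one of the seven planes and in all seven cones $L+E$. We show that $x=0$.

Let $x\in E_0$. Then $\xi_i=t=0$ for every $i$. If $y\ne0$, choose $i$ with $y_i$ maximal. Then $a_{ijk}(y)\ge y_i>0$, contrary to (10).

Otherwise, by symmetry, we may assume that $x\in E_{123}$. Then $\xi_1=\xi_2=t$ and $4y_1=y_2+2y_3$. By (10),

$$0\ge a_{132}(y)=y_3-y_2,\qquad 0\ge a_{213}(y)=\tfrac{15}{4}y_2-\tfrac52y_3.$$

Thus $y_3\le y_2\le\frac23y_3$. This gives $y_3\le0$, then $y_2\le0$, and then $y_1\le0$. Since $t\ge0$ by (10), we conclude that $y=0$, and so $x=0$. □

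**Theorem 2** (Failure of the rule with three directions) *Let $X=Z=\mathbb R^5$, let $\mathbf D$ be given by (8), and let $F$ be the identity. There is a finite union $\Omega$ of solid convex polyhedral cones such that, at $(\bar x,\bar z)=(0,0)$:*

*(i) conditions (H1)–(H4) and $(\mathrm C_3)$ hold;*

*(ii) $(0,0)$ is a nondominated solution of (P);*

*(iii) the rule (R) fails, and in fact $V\cap N(0;\Omega)=\{0\}$ for the set $V$ of Lemma 2.*

*Statements (i), (ii) and the failure of (R) persist for every $C^1$ cost $f$ with $f(0)=0$ and $\sup_x\|\nabla f(x)-I\|$ sufficiently small.*

*Proof* Lemmas 3 and 4, with $n=5$ and $r=2$, give a set $A$ such that $A\cap L=\{0\}$ and $N(0;A)$ lies in a finite union $V'$ of planes. By enlarging the subspaces, we may assume that $V$ is a union of three-dimensional ones.

Take a basis $v_1,v_2,v_3$ of one of the subspaces forming $V$, and a basis $v_1',v_2'$ of one of the planes forming $V'$. The function

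$$U\mapsto\det(U^*v_1,U^*v_2,U^*v_3,v_1',v_2')$$

is a nonzero polynomial in the entries of the $5\times5$ matrix $U$. There are finitely many such pairs of subspaces. Hence invertible matrices $U$ arbitrarily close to $I$ satisfy $U^*V\cap V'=\{0\}$.

Since $A$ and $L$ are closed cones meeting only at the origin, $UA\cap L=\{0\}$ when $U$ is close enough to $I$. Fix $U$ with both properties, and put $\Omega:=-UA$.

Conditions (H1)–(H3) are immediate, (H4) follows from Lemma 2, and $(\mathrm C_3)$ was checked after (8). The relation $(-\Omega)\cap L=\{0\}$ is exactly (ii).

Next, $N(0;\Omega)=-(U^*)^{-1}N(0;A)$ and $V=-V$, so $V\cap N(0;\Omega)=\{0\}$. A multiplier in (R) would be a nonzero $w^*\in V$ with $-w^*\in N(0;\Omega)$. This proves (iii).

Finally, there is $c>0$ such that

$$\operatorname{dist}(-x;L)\ge c\|x\|\ \text{ for }x\in\Omega,\qquad\operatorname{dist}(-w^*;N(0;\Omega))\ge c\|w^*\|\ \text{ for }w^*\in V.$$

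Suppose that $f(0)=0$ and $\sup_x\|\nabla f(x)-I\|<c$. Then $-f(x)\notin L$ for all $x\in\Omega\setminus\{0\}$, and $-\nabla f(0)^*w^*\notin N(0;\Omega)$ for all $w^*\in V\setminus\{0\}$. This gives the last assertion. □

*Remark 1* (Scope of the example)

(a) Every value of (8) is asymptotically closed at the origin, and the graph is a union of three asymptotically closed sets. Neither property can therefore replace asymptotic closedness of the graph in [1, Theorem 1]. In regard to the closing question of [1], no extremal system, of sets or of multifunctions, can yield (R) for all such structures.

(b) Every dual cone $\mathbf D(z)^+$ lies in $\{0\}\times\mathbb R^3\subset V$, and so does the dual of the common cone $\bigcap_z\mathbf D(z)$. Multipliers taken from these cones fail as well.

(c) The common cone contains the plane $\Lambda\times\{0\}$. So (8) meets conditions (A)–(C) as worded in the introduction of [1]. The further requirement used in [1, Remark 1(c)], that a common vector lie outside $-\mathbf D(\bar z)$, is indispensable.

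(d) The constraint can be absorbed into the cost. Define $F:\mathbb R^3\rightrightarrows Z$ by $F(y):=\Omega\cap(\Lambda\times\{y\})$. Then $x^*\in D_N^*F(0,0)(w^*)$ exactly when $(0,x^*)-w^*\in N(0;\Omega)$. By (iii) and the coderivative criterion [10, Theorem 4.10], $F$ is Lipschitz-like around the origin. The rule (R) fails for this unconstrained problem.

We close by showing that convexifying the normal cone restores the rule, for convex cones and smooth costs.

**Theorem 3** (Finitely many directions and Clarke normals) *Let $X$ and $Z$ be finite-dimensional, let $F=f$ be strictly differentiable at $\bar x$, and let the values of $\mathbf D$ be convex cones. Assume (H1), (H4) and $(\mathrm C_m)$ for some $m$. If $(\bar x,\bar z)$ is a nondominated solution of (P), then there are $z^*$ and $w^*$ with*

$$0\ne w^*\in D_N^*\mathbf P(\bar z,\bar z)(z^*),\qquad0\in\nabla f(\bar x)^*w^*+N_C(\bar x;\Omega).$$

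*In particular, (R) holds if $N(\bar x;\Omega)$ is convex.*

*Proof* Equip $X$ and $Z$ with Euclidean norms and let $(\bar x,\bar z)=(0,0)$. Put $M:=\nabla f(0)$ and $T:=\{x\in T_C(0;\Omega)\mid\|x\|\le1\}$. Suppose that the conclusion fails. Then (R) fails, while (H2) and (H3) hold automatically. So Proposition 1 gives (4).

Let $w^*\in\mathbf D(z)^+$. If $z_k\to z$ and $0\ne d_k\in\mathbf D(z_k)$, then every cluster point of $d_k/\|d_k\|$ lies in $\mathbf D(z)$. Hence $(0,-w^*)\in\widehat N((z,0);\operatorname{gph}\mathbf D)$. By (1), every limit $w^*$ of such vectors as $z\to0$ satisfies $w^*\in D_N^*\mathbf P(0,0)(w^*)$. Compactness now gives $\alpha>0$ such that

$$\max_{x\in T}\langle-w^*,Mx\rangle=\operatorname{dist}(-M^*w^*;N_C(0;\Omega))\ge\alpha$$

for all $z$ near $0$ and all unit vectors $w^*\in\mathbf D(z)^+$. By separation, the closed convex set $MT+\mathbf D(z)$ contains $\alpha\mathbb B$ for these $z$.

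Rescale the directions so that $\|e_i\|<\alpha$, and define

$$\Gamma(z):=\big\{x\in T\ \big|\ -Mx\in\operatorname{co}\{e_i\mid z\in Z_i\}+\mathbf D(z)\big\}.$$

Near the origin, $\Gamma$ has closed graph and nonempty convex values. For small $\tau>0$, Kakutani's fixed point theorem gives $x_\tau\in\Gamma(z_\tau)$ with $z_\tau:=\tau Mx_\tau$. In particular, $0\in\mathbf P(z_\tau)$. Along a sequence $\tau\downarrow0$ we have $x_\tau\to x\in\Gamma(0)$, and $Mx\ne0$ by (5).

Along this sequence, the point $\omega:=(\tau x_\tau,z_\tau,0)$ is at distance $o(\tau)$ from $\Omega_1$, by differentiability. It is at distance $o(\tau)$ from $\Omega_2$, because $x\in T$. Apply (4) with $\omega_1=\omega_2=\omega$ and $\rho=\tau\|Mx\|/2$. For small $\tau$ we obtain $(x',z',0)\in\Omega_1\cap\Omega_2$ with $\|z'-z_\tau\|<\rho<\|z_\tau\|$. Then $z'\in f(\Omega)\setminus\{0\}$ and $0\in\mathbf P(z')$, contradicting nondomination. □

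We have not determined the least dimension in which convex cones can violate (R) under (H1)–(H4) and $(\mathrm C_3)$. Nor have we settled whether this can happen when all the cones are pointed.

A pointed example cannot be obtained by shrinking the cones in Theorem 2. Indeed, let $\mathbf D'$ be a cone-valued structure with closed graph that satisfies (H4), with $\mathbf D'(z)\subset\mathbf D(z)$ for all $z$ and $\mathbf D'(0)$ pointed. Take a small vector $p\in(\Lambda\times\{0\})\setminus\mathbf D'(0)$. If (R) failed for $\mathbf D'$ and the same $\Omega$, Proposition 1 and Lemma 1 would give $z\in\Omega$ with $p-z\in\mathbf D'(z)$. Then $z\ne0$ and $-z\in\mathbf D(z)$, contrary to Theorem 2(ii).
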